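\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Optimal Error of Distributed Mean Estimation\\ with Recycled Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed mean estimation over many iterations, where the server must build its side information from the $r$-bit messages it received earlier. Each of $n$ vectors in $\mathbb{R}^d$ moves by at most $\Delta$ per iteration, and the vectors obey arbitrary known pairwise distance bounds. Under mild conditions, we show that the minimax mean squared error is of order $\bar\tau\, d\Delta^2/(nr)$, where $\bar\tau\in[1,d/r]$ is an explicit function of the distances. The bounds match up to a constant for chains, trees and hierarchies of clients, and up to $O(\log(d/r))$ for all distances. The upper bound uses a polynomial-time protocol whose clients keep no state and receive no feedback. The lower bound allows unlimited memory and feedback. For many equidistant clients in high dimension, we find the exact constant at every rate $R=r/d$. Without pairwise bounds, $n$ times the optimal time-averaged error tends to $\Delta^2/(4^R-2+4^{-R})$. For stateless clients it tends to $\Delta^2/(4^R-2)$ whenever $4^R\ge6$.
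\end{abstract}

\section{Introduction}
Training a large model on many devices is often limited by the number of bits that the devices can upload. Most of these bits are spent on distributed mean estimation, in which $n$ clients each send $r$ bits about a vector and a server estimates the average of the vectors \cite{SYKM}.

This step is cheaper when the server already holds a good guess of each vector \cite{Davies,MST}. Liang and Wu \cite{LW} added bounds on the distances between different clients' vectors. They decode the clients along chains, so that each estimate is the side information for the next. One of their motivations is that the messages of earlier iterations can serve as side information. They also identify an obstacle to reusing decoded vectors, which they call the ambiguity problem: the server holds only lossy copies of them. Their analysis, like that of \cite{MST}, covers one iteration and takes the quality of the side information as given.

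In an iterative algorithm this quality is not given. It is produced by the same $r$ bits that must also convey the mean. Two questions therefore remain. What error can be sustained when side information is recycled? And how much does the correlation between clients then help?

We answer both questions without any probabilistic assumption on the data. At high rates, decoding against the previous estimate turns out to be exactly optimal for stateless clients. At low rates, estimating each mean afresh from recycled side information loses a factor $d/r$. We avoid this loss with an idea from classical source coding, due to K\"orner and Marton \cite{KM} (see also \cite{KP}). A client's messages in two consecutive iterations are made to reveal the change of its vector, although the client never computes that change.

Our contributions are the following: 1) For arbitrary pairwise distances, we give a stateless protocol and a lower bound for all interactive protocols, which match up to a constant for tree distances and up to $O(\log(d/r))$ in general; 2) We prove that conditionally unbiased estimators are polynomially suboptimal; 3) We determine the exact asymptotic error when temporal and inter-client correlation are used together, and the exact cost of statelessness above $1.3$ bits per coordinate.

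\section{Problem Setting}
There are $n$ clients, one server and $T$ iterations. In iteration $t\in[T]$, Client $i\in[n]$ observes $x_{i,t}\in\mathbb{R}^d$ and sends an $r$-bit message $m_{i,t}$. The server starts with side information $y_1,\dots,y_n\in\mathbb{R}^d$, and we write $x_{i,0}\triangleq y_i$. The data are \emph{admissible} if
\begin{equation}\label{adm}
\|x_{i,t}-x_{i,t-1}\|\le\Delta,\qquad \|x_{i,t}-x_{j,t}\|\le\Delta_{ij},\qquad \forall i,j\in[n],\ t\in[T],
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The numbers $\Delta>0$ and $\Delta_{ij}\in[0,\infty]$ are known to everyone. By passing to shortest paths, we may assume that $(\Delta_{ij})$ satisfies the triangle inequality. The case $T=1$ is the model of \cite{LW} with a common side-information radius.

All parties share a random variable $U$. After iteration $t$, the server uses $U$, the $y_i$ and the messages received so far to form an estimate $\hat{\bar x}_t$ of $\bar x_t\triangleq\frac1n\sum_i x_{i,t}$. We consider two classes of protocols.
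\begin{itemize}
\item In a \emph{stateless} protocol, $m_{i,t}=\Psi_{i,t}(x_{i,t},U)$. These are the encoders of \cite{MST,LW}.
\item In a \emph{general} protocol, the clients speak in order within each iteration. The message $m_{i,t}$ may depend on $x_{i,1},\dots,x_{i,t}$, on $U$, on all $y_j$, and on all earlier messages of all clients.
\end{itemize}
The worst and the average mean squared error (MSE) of a protocol $\pi$ are
\[
\cE_\pi\triangleq\sup\max_{t\in[T]}\E\|\hat{\bar x}_t-\bar x_t\|^2,\qquad
\bar\cE_\pi\triangleq\sup\frac1T\sum_{t=1}^T\E\|\hat{\bar x}_t-\bar x_t\|^2,
\]
where the suprema are over admissible data. Their infima over the two classes are denoted by $\cE_{\rm sl}\ge\cE_{\rm gen}$ and $\bar\cE_{\rm sl}\ge\bar\cE_{\rm gen}$. Our benchmark is
\[
\cE_0\triangleq \frac{d\Delta^2}{nr}.
\]
Projecting $\hat{\bar x}_t$ onto the ball of radius $t\Delta$ around $\bar x_0$ cannot increase the error on admissible data, and it keeps the error below $2T\Delta$. We call this step \emph{clipping}. We write $\log$ for the binary logarithm. All proofs take $\Delta=1$, which is no loss by scaling.

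\section{Previous Work}
The benchmark $\cE_0$ comes from the following result for one iteration.
\begin{theorem}[Upper bound given in \cite{MST}]
Let $T=1$, $n\ge2$ and $\ell=\lceil\log(2+\sqrt{12\ln n})\rceil$. If $2\ell\le r\le d$, then $\cE_{\rm sl}\le(79\ell+26)\cE_0$.
\end{theorem}

\subsubsection{Correlation between clients}
The chains of \cite{LW} improve this bound by a constant factor when some clients have much better side information than others. Other protocols for similar clients appear in \cite{Davies,SSRY,VM}. These guarantees concern a single iteration.

\subsubsection{Earlier iterations as side information}
In \cite{JMGKJ}, the server keeps a guess of each vector, built from old messages, and corrects it into an unbiased estimate. Modulo quantizers are applied across training iterations in \cite{WZGC}. Neither work determines the minimax error under \eqref{adm}.

\subsubsection{Compressed differences}
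MARINA \cite{MARINA} and DASHA \cite{DASHA} compress the change of a client's vector, so the client must have both vectors at hand. Their estimators give MSE $O((d/r)\cE_0)$ without using the $\Delta_{ij}$. Mixing estimates of changes with estimates of values is a standard device in variance reduction \cite{SPIDER,STORM} and dynamic estimation \cite{GKS}, and our server uses it too.

\subsubsection{Stochastic sources}
Rate-limited tracking of autoregressive sources is studied in \cite{JPT,KH}. There the innovations are independent over time, which is not the worst case under \eqref{adm}.

\section{New Protocol and New Bounds}
Let $B_i(\tau)\triangleq\{j:\Delta_{ij}\le\tau\Delta\}$. Define the \emph{refresh time} of Client $i$, and the average refresh time, by
\begin{equation}\label{tau}
\tau_i\triangleq\min\{\tau\in[1,\infty):\ \tau\, r\,|B_i(\tau)|\ge d\},\qquad \bar\tau\triangleq\frac1n\sum_{i=1}^n\tau_i .
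\end{equation}
In $\tau$ iterations a vector can move by $\tau\Delta$. Thus $\tau_i$ is the time in which the clients within that distance of Client $i$ send $d$ bits in total. Write $B_i\triangleq B_i(\tau_i)$. Since $B_i\subset B_j(\tau_i+\Delta_{ij}/\Delta)$, for $r\le d$ we have
\begin{equation}\label{lip}
1\le\tau_i\le d/r,\qquad \tau_j\le\tau_i+\Delta_{ij}/\Delta .
\end{equation}

\subsection{New Protocol}
\subsubsection{A quantizer for differences}
Fix a scale $S>0$. For $g\in\mathbb{R}^d$ and a phase $\phi$, let
\[
F_{g,\phi}(x)\triangleq\tfrac{\pi}{2}\,e^{-\mathrm{i}\phi}\,\operatorname{sgn}\cos\big(\langle g,x\rangle/S+\phi\big).
\]
Given $(g,\phi)$, this number is conveyed by one bit. Periodic one-bit measurements of this kind come from \cite{Bouf,SJ}. A \emph{probe} of a pair $(x,h)$ is
\[
\zeta\triangleq F_{g,\phi}(x)\,\overline{F_{g,\phi'}(h)},
\]
where $g\sim\mathcal N(0,I_d)$ and the uniform phases $\phi,\phi'$ are independent and taken from $U$. A probe needs one bit about $x$ and one bit about $h$. The two bits may be produced by different parties at different times.

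Let $m\triangleq\lfloor r/6\rfloor$ and take $2m$ independent probes $(g_l,\zeta_l)$. From the last $m$ of them, form $J=\lfloor m/50\rfloor$ disjoint groups of $50$. Let $\epsilon_j$ be one minus the average of $\operatorname{Re}\zeta_l$ over the $j$-th group. The \emph{rough} and the \emph{corrected} estimate of $v=x-h$ are
\begin{equation}\label{est}
\tilde v\triangleq\frac Sm\sum_{l=1}^m g_l\operatorname{Im}\zeta_l,\qquad
\hat v\triangleq\tilde v\sum_{k=0}^J\prod_{j=1}^k\epsilon_j .
\end{equation}

\subsubsection{The estimator}
The server keeps two vectors per client. The side information $h_{i,t}$ is pooled over the neighbors in $B_i$. It is biased, but it stays within $O(\tau_i\Delta)$ of the data. The estimate $\hat x_{i,t}$ is noisier but almost unbiased, so its errors average out over the clients. Algorithm~\ref{alg} gives the details. It uses $c_0=10^{-7}$; we make no attempt to optimize constants.

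\begin{algorithm}
\caption{Stateless estimation with recycled side information}\label{alg}
\begin{algorithmic}[1]
\State Set $S_i=5\tau_i\Delta/c_0$, $\gamma_i=c_0/\tau_i$ and $h_{i,0}=\hat x_{i,0}=y_i$ for all $i$
\For{$t=1,\dots,T$, with each step done for all $i$,}
\State Probe $(x_{i,t},h_{i,t-1})$ at scale $S_i$ to get the rough and corrected estimates $\tilde v_{i,t}$, $\hat v_{i,t}$\label{level}
\State Probe $(x_{i,t},x_{i,t-1})$ at scale $2\Delta$ to get the corrected estimate $\hat\delta_{i,t}$\label{incr}
\State $h_{i,t}\leftarrow(1-\gamma_i)h_{i,t-1}+\gamma_i|B_i|^{-1}\sum_{j\in B_i}(h_{j,t-1}+\tilde v_{j,t})$
\State $\hat x_{i,t}\leftarrow(1-\tau_i^{-1})(\hat x_{i,t-1}+\hat\delta_{i,t})+\tau_i^{-1}(h_{i,t-1}+\hat v_{i,t})$
\State Output the clipped average of $\hat x_{1,t},\dots,\hat x_{n,t}$
\EndFor
\end{algorithmic}
\end{algorithm}

All probes use independent randomness. In iteration $t$, Client $i$ sends $2m$ bits for line~\ref{level}, $2m$ bits for line~\ref{incr}, and $2m$ bits for line~\ref{incr} of iteration $t+1$. These $6m\le r$ bits depend only on $x_{i,t}$ and $U$, so the protocol is stateless. The server computes the bits about $h_{i,t-1}$ and $y_i$ by itself. An iteration costs $O(rd)$ operations per client and $O(nrd+n^2d)$ at the server.

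\subsection{New Bounds of MSE}
The first two lemmas assume that
\begin{equation}\label{range}
50\log(2n)\le r\le d,\qquad nT\le 2^d .
\end{equation}
A random vector $\xi$ has \emph{variance factor} $\nu$ if $\E e^{\langle u,\xi\rangle}\le e^{\nu\|u\|^2/2}$ for all $u$.

\begin{lemma}\label{lemq}
Let $\chi=e^{-\|v\|^2/2S^2}$. For every $v$, the vector $\tilde v-\chi v$ has mean zero and variance factor $175S^2/r$. If $\|v\|\le S/2$, then
\[
1-\chi\le\tfrac18,\qquad\|\E\hat v-v\|\le S/\sqrt n,\qquad \E\|\hat v\|^2\le182\,S^2d/r .
\]
\end{lemma}

\begin{lemma}\label{lemh}
With probability at least $1-nTe^{-20d}$, Algorithm~\ref{alg} satisfies $\|x_{i,t}-h_{i,t-1}\|\le S_i/2$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
See Appendices \ref{apq} and \ref{aph}.
\end{proof}

The lower bound involves one geometric constant. For $\beta_0\ge1$, call the distances \emph{$\beta_0$-separable} if the following holds for all $V\subset[n]$ and $s>0$: at least half of $V$ can be covered by subsets of $V$ that have diameter at most $s$ and mutual distance at least $s/\beta_0$. Let
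\[
\beta\triangleq\min\{\beta_0,\ \log(2d/r)\},
\]
where $\beta_0=\infty$ may always be used.

\begin{theorem}\label{main}
There are absolute constants $c_1,c_2>0$ such that the following hold for all distances $(\Delta_{ij})$.
\begin{enumerate}
\item[(a)] Under \eqref{range}, Algorithm~\ref{alg} gives
$\ \cE_{\rm sl}\le c_1\,\bar\tau\,\cE_0$.
\item[(b)] Let $r\le d/4$ and $T\ge d/r$. Suppose that $\min_{i\ne j}\Delta_{ij}\ge\Delta$ or that $\bar\tau\ge160\beta$. Then
$\ \cE_{\rm gen}\ge c_2\,\bar\tau\,\cE_0/\beta$.
\end{enumerate}
\end{theorem}

\begin{Remark}\label{sep}
The two bounds match up to a constant in the following cases.
\begin{itemize}
\item Ultrametrics, which describe nested clusters of clients, have $\beta_0=1$. Take the classes of the relation $\Delta_{ij}\le s$.
\item Distances along a weighted tree have $\beta_0=4$. Root the tree, cut it into layers of depth $[as/4,(a+1)s/4)$, and keep the parity of $a$ that contains more of $V$. In layer $a$, group the clients by their ancestor point at depth $\max\{(a-1)s/4,0\}$.
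\item Euclidean distances in $\mathbb{R}^k$ have $\beta_0=2k^{3/2}$. Take a randomly shifted grid of side $s/\sqrt k$, and shorten each side of each cell by the fraction $1/(2k)$.
\end{itemize}
Part (b) needs some condition on the distances. If all $\Delta_{ij}=0$ and $nr\gg d$, the clients can act as one high-rate encoder, and $\cE_{\rm gen}$ is exponentially small in $nr/d$.
\end{Remark}

Evaluating \eqref{tau} gives the following rates, where $\asymp$ hides absolute constants.
\begin{corollary}\label{cor}
Assume \eqref{range}, $r\le d/4$ and $T\ge d/r$. Let $\cE$ be either $\cE_{\rm sl}$ or $\cE_{\rm gen}$, and let $\Delta\le\Delta_c\le\Delta d/r$.
\begin{enumerate}
\item Without pairwise bounds, $\cE\asymp \dfrac{d^2\Delta^2}{nr^2}$.
\item If $\Delta_{ij}=\Delta_c$ for all $i\neq j$, then $\cE\asymp\dfrac{d\,\Delta\Delta_c}{nr}+\Big(\dfrac{d\Delta}{nr}\Big)^2$.
\item For the chain $\Delta_{ij}=|i-j|\Delta_c$ with $n^2\ge d/r$, $\cE\asymp\dfrac{\Delta_c^{1/2}}{n}\Big(\dfrac{d\Delta}{r}\Big)^{3/2}$.
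\end{enumerate}
\end{corollary}

\begin{Remark}
Recycling thus costs a factor $d/r$ over $\cE_0$ when clients are unrelated, whatever memory and feedback are available. Neighbors reduce this cost even when they are much farther from a client than its own previous vector. In case 2), the two distances combine through their product $\Delta\Delta_c$.
\end{Remark}

\begin{Remark}
The proof of Theorem~\ref{main}(a) also allows the data of iteration $t$ to depend on the earlier outputs. It therefore covers $x_{i,t}=\nabla f_i(w_t)$ for $L$-smooth losses $f_i$, when the server moves $w_t$ by at most $\Delta/L$ per iteration.
\end{Remark}

The next result shows that correcting recycled side information into a fresh unbiased estimate cannot reach these rates. Suppose that $U=(U_1,\dots,U_T)$ has independent parts and that iteration $t$ uses only $U_1,\dots,U_t$. The \emph{conditional bias} is the root mean square of $\E[\hat{\bar x}_T\mid U_1,\dots,U_{T-1}]-\bar x_T$.

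\begin{proposition}\label{prop}
Let $r\le d/8$ and $T\ge d/r$, with no pairwise bounds. If a general protocol $\pi$ has conditional bias at most $d\Delta/(100r\sqrt n)$ on all admissible data, then $\cE_\pi\ge c_3\,d^3\Delta^2/(nr^3)$ for an absolute constant $c_3>0$.
\end{proposition}

Our last result gives exact constants. Its proof is in Appendices \ref{apach} and \ref{apconv}.

\begin{theorem}\label{exact}
Fix $R>0$, $\Delta>0$ and $\Delta_c\in(0,\infty]$. Let $\Delta_{ij}=\Delta_c$ for $i\ne j$, and write $A=4^R$. Let $n,T,d\to\infty$ with $r/d\to R$ and $\log(nT)/d\to0$.
\begin{enumerate}
\item[(a)] For general protocols,
\begin{equation}\label{law}
n\,\bar\cE_{\rm gen}\ \to\ \min_{0\le\alpha\le1}\ \frac{\alpha\Delta^2+(1-\alpha)^2\Delta_c^2/2}{(A-1)(1-\alpha^2/A)} .
\end{equation}
For $\Delta_c=\infty$ the right side is read at $\alpha=1$, where it equals $\Delta^2/(A-2+A^{-1})$.
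\item[(b)] If $\Delta_c=\infty$ and $A\ge6$, then $n\,\bar\cE_{\rm sl}\to\Delta^2/(A-2)$.
\end{enumerate}
\end{theorem}

\begin{Remark}
The limit in (b) is attained by decoding along the chain $y_i\to x_{i,1}\to x_{i,2}\to\cdots$ with ideal binning. So the chain principle of \cite{LW}, applied in time, is exactly optimal among stateless protocols once $R\ge\frac12\log 6\approx1.29$. In this range, statelessness multiplies the error by exactly $1+1/(A(A-2))\le25/24$.
\end{Remark}

\section{Proof of Theorem \ref{main}}
\subsection{Upper Bound}
Let $\mathcal F_t$ be generated by the randomness of the probes that the server evaluates in iterations $1,\dots,t$. The vectors $v_{i,t}=x_{i,t}-h_{i,t-1}$ and $\delta_{i,t}=x_{i,t}-x_{i,t-1}$ are $\mathcal F_{t-1}$-measurable, even if the data depend on earlier outputs. Put
\[
w_{i,t}=(1-\tau_i^{-1})(\hat\delta_{i,t}-\delta_{i,t})+\tau_i^{-1}(\hat v_{i,t}-v_{i,t})\mathbf 1\{\|v_{i,t}\|\le S_i/2\},
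\qquad e_{i,t}=\sum_{u=1}^t(1-\tau_i^{-1})^{t-u}w_{i,u}.
\]
On the event of Lemma~\ref{lemh}, we have $\hat x_{i,t}-x_{i,t}=e_{i,t}$.

Write $w_{i,t}=b_{i,t}+z_{i,t}$ with $b_{i,t}=\E[w_{i,t}|\mathcal F_{t-1}]$. Since $S_i/\tau_i$ is an absolute constant, Lemma~\ref{lemq} gives $\|b_{i,t}\|=O(n^{-1/2})$ and $\E\|z_{i,t}\|^2=O(d/r)$. The $z_{i,t}$ are martingale differences in $t$ and conditionally independent in $i$, so they are pairwise orthogonal. The weights in $e_{i,t}$ sum to at most $\tau_i$, and so do their squares. Hence
\[
\E\Big\|\frac1n\sum_i e_{i,t}\Big\|^2=O\Big(\frac{\bar\tau^2}{n}+\frac{d\,\bar\tau}{nr}\Big)=O(\bar\tau\cE_0),
\]
where we used $\bar\tau\le d/r$. By clipping and \eqref{range}, the complementary event adds at most $4T^2\cdot nTe^{-20d}\le4/n\le4\cE_0$. This proves (a).

\subsection{Lower Bound}
The hard data let groups of clients drift in random directions during the last iterations. The next lemma, proved in Appendix~\ref{apramp}, bounds the resulting error.

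\begin{lemma}\label{ramp}
Let $\mathcal C_1,\mathcal C_2,\dots$ be disjoint sets of clients, and let the heights $a_i\in[0,T]$ vanish outside their union. Suppose that $|a_i-a_j|\le\Delta_{ij}$ for all $i,j$, and that $a_i+a_j\le\Delta_{ij}$ when $i$ and $j$ lie in different sets. Let $b_l$ be the total number of bits that the clients $i\in\mathcal C_l$ send during their last $\lceil a_i\rceil$ iterations. If every $b_l\le d/4$, then every general protocol satisfies, on some admissible data,
\[
\E\|\hat{\bar x}_T-\bar x_T\|^2\ge\frac{(\sum_i a_i)^2}{14n^2(1+\sum_l b_l/d)} .
\]
\end{lemma}

We first record a simple use of the lemma. Suppose that $\cE_0=d/(nr)\ge4$. Take the single set $[n]$ with all heights equal to $\lfloor\cE_0/4\rfloor\ge\cE_0/8$. This shows that
\begin{equation}\label{one}
\cE_{\rm gen}\ge\cE_0^2/1120\qquad\text{if }\cE_0\ge4 .
\end{equation}

\emph{Case 1: $\bar\tau<160\beta$.} By assumption, $\Delta_{ij}\ge1$ for $i\ne j$. Singletons of height $1/2$ give $\cE_{\rm gen}\ge\cE_0/(56(1+\cE_0))$. Using this for $\cE_0\le4$ and \eqref{one} otherwise, we get $\cE_{\rm gen}\ge\cE_0/280\ge\bar\tau\cE_0/(44800\beta)$.

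\emph{Case 2: $\bar\tau\ge160\beta$.} Let $V_k=\{i:2^k\le\tau_i<2^{k+1}\}$ and $\ell_k=\lfloor2^{k-4}/\beta\rfloor$. We use only the $k$ with $\ell_k\ge1$. For these $k$, the minimality in \eqref{tau} gives
\begin{equation}\label{small}
|B_i(2^{k-1})|<d/(2^{k-1}r),\qquad\forall i\in V_k .
\end{equation}

We claim that half of $V_k$ can be covered by subsets, called \emph{cores}, of diameter at most $2^{k-2}$ and mutual distance at least $g=2^{k-3}/\beta$. If $\beta=\beta_0$, this follows from separability. If $\beta=\log(2d/r)$, we grow balls as in \cite{Awerbuch}. Pick a remaining point of $V_k$, and let $n_j$ be the number of remaining points within distance $jg$ of it. By \eqref{small}, some integer $0\le j\le\log(d/r)$ has $n_{j+1}\le2n_j$. Make the inner ball a core, delete the whole outer ball, and repeat. This proves the claim.

Keep only the even or only the odd $k$, whichever contribute more to $\sum_k|V_k|\ell_k$. Give each core $P\subset V_k$ the height $\ell_k$. On the set $\mathcal C_P=\{i:\operatorname{dist}(i,P)<\ell_k\}$, define $a_i=\ell_k-\operatorname{dist}(i,P)$.

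Any two cores are at least as far apart as the sum of their heights. Within one $V_k$, this holds because $g\ge2\ell_k$. For $k'\ge k+2$, it holds because $V_k$ and $V_{k'}$ are at distance at least $2^{k'-1}$ by \eqref{lip}. The triangle inequality now shows that the sets $\mathcal C_P$ are disjoint and that both distance conditions of Lemma~\ref{ramp} hold. Also $a_i\le d/r\le T$. Finally, $\mathcal C_P\subset B_i(2^{k-1})$ for $i\in P$, so \eqref{small} gives $b_P\le r\ell_k|\mathcal C_P|\le d/8$.

For $i\in V_k$ we have $\ell_k\ge\tau_i/(32\beta)-1$. The total height therefore satisfies
\[
H\triangleq\sum_ia_i\ge\frac14\sum_k|V_k|\ell_k\ge\frac n4\Big(\frac{\bar\tau}{32\beta}-1\Big)\ge\frac{n\bar\tau}{160\beta}\ge n .
\]
In particular $\sum_Pb_P\le r(H+n)\le2rH$. If $H\ge d/(4r)$, Lemma~\ref{ramp} gives $\cE_{\rm gen}\ge H\cE_0/(84n)$. Otherwise $\cE_0>4H/n\ge4$, and \eqref{one} gives $\cE_{\rm gen}\ge H\cE_0/(280n)$. In both cases $\cE_{\rm gen}\ge\bar\tau\cE_0/(44800\beta)$, which proves (b). \hfill$\square$

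\section{Conclusion}
When side information must be recycled from earlier messages, the error of distributed mean estimation grows by the average refresh time of the clients. Stateless clients attain this error, and for equal distances we found the exact asymptotic constant of general protocols. Three questions remain open: closing the $\log(d/r)$ gap for arbitrary distances, finding the stateless constant when $4^R<6$, and allowing a different drift bound for each client.

\appendix
\subsection{Proof of Lemma \ref{lemq}}\label{apq}
The first Fourier coefficient of $\operatorname{sgn}\cos$ is $2/\pi$, so $\E_\phi F_{g,\phi}(x)=e^{\mathrm i\langle g,x\rangle/S}$. Hence $\E[\zeta|g]=e^{\mathrm i\langle g,v\rangle/S}$, and Gaussian integration gives
\[
\E\operatorname{Re}\zeta=\chi,\qquad \E[Sg\operatorname{Im}\zeta]=\chi v .
\]
Also $|\zeta|\le\pi^2/4<5/2$, and $m\ge r/7$ by \eqref{range}. For $X=\langle u,g\rangle\operatorname{Im}\zeta$, symmetrization gives
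\[
\E e^{X-\E X}\le\E\cosh(2X)\le\E\cosh(5\langle u,g\rangle)=e^{25\|u\|^2/2}.
\]
Thus $\tilde v-\chi v$ has variance factor $25S^2/m\le175S^2/r$.

Now let $\|v\|\le S/2$, so that $1-\chi\le\|v\|^2/(2S^2)\le1/8$. The $\epsilon_j$ are independent of each other and of $\tilde v$. They satisfy $\E\epsilon_j=1-\chi$ and $\E\epsilon_j^2\le\frac1{64}+\frac{6.25}{50}<\frac14$. Therefore
\[
\E\hat v=\chi v\sum_{k=0}^J(1-\chi)^k=v-(1-\chi)^{J+1}v .
\]
By \eqref{range}, $m\ge\frac{25}{3}\log n$, so $(1-\chi)^{J+1}\le8^{-m/50}\le n^{-1/2}$. The sum over $k$ in \eqref{est} has $L^2$ norm at most $\sum_k2^{-k}\le2$. Hence
\[
\E\|\hat v\|^2\le4\big(\|v\|^2+6.25S^2d/m\big)\le26S^2d/m\le182S^2d/r. \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lemh}}\label{aph}
Let $v_{j,u}=x_{j,u}-h_{j,u-1}$, let $\chi_{j,u}$ be its factor in Lemma~\ref{lemq}, and let $\xi_{j,u}=\tilde v_{j,u}-\chi_{j,u}v_{j,u}$. Then
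\[
h_{j,u-1}+\tilde v_{j,u}=x_{j,u}-(1-\chi_{j,u})v_{j,u}+\xi_{j,u}.
\]
Fix $i$ and $t$. Put $p_0=(1-\gamma_i)^t$ and $p_u=\gamma_i(1-\gamma_i)^{t-u}$ for $u\in[t]$. These weights sum to one, and
\begin{equation}\label{unroll}
h_{i,t}=p_0y_i+\sum_{u=1}^t\frac{p_u}{|B_i|}\sum_{j\in B_i}\big(x_{j,u}-(1-\chi_{j,u})v_{j,u}\big)+\Xi_{i,t},\qquad
\Xi_{i,t}=\sum_{u=1}^t\frac{p_u}{|B_i|}\sum_{j\in B_i}\xi_{j,u}.
\end{equation}
By \eqref{lip}, $S_j\le2S_i$ for $j\in B_i$. Given $\mathcal F_{u-1}$, the $\xi_{j,u}$ with $j\in B_i$ are thus independent with variance factor $700S_i^2/r$. Since $\sum_{u\ge1}p_u^2\le\gamma_i$ and $\tau_ir|B_i|\ge d$, the vector $\Xi_{i,t}$ has variance factor $\nu=700c_0S_i^2/d$. A union bound over a $\frac12$-net of the unit sphere gives
\[
\Pr(\|\Xi_{i,t}\|>S_i/8)\le5^de^{-S_i^2/(512\nu)}\le e^{-20d}.
\]

Assume that $\|\Xi_{i,t}\|\le S_i/8$ for all $i$ and $t$. We show by induction on $t$ that $\|v_{i,t}\|\le S_i/2$ for all $i$. For $t=1$ this follows from \eqref{adm}. Suppose it holds up to $t$. Then $(1-\chi_{j,u})\|v_{j,u}\|\le S_j/16\le S_i/8$ in \eqref{unroll}. Moreover, $\|x_{j,u}-x_{i,t+1}\|\le\tau_i+t+1-u$ and $\|y_i-x_{i,t+1}\|\le t+1$. The sum $\sum_{u=0}^tp_u(t+1-u)$ is the mean of a truncated geometric variable, so it is at most $1/\gamma_i$. Therefore
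\[
\|v_{i,t+1}\|\le\tau_i+\tau_i/c_0+S_i/8+S_i/8\le S_i/2. \tag*{$\square$}
\]

\subsection{Proofs of Lemma \ref{ramp} and Proposition \ref{prop}}\label{apramp}
We use the standard \emph{rectangle property}. Given $U$ and the $y_i$, the data that produce a given transcript form a product set over the clients. Hence groups of clients with independent data remain independent given the transcript.

\begin{proof}[Proof of Lemma \ref{ramp}]
Draw $\boldsymbol\theta$ uniformly from $[-1,1]^d$. Given $\boldsymbol\theta$, draw $\boldsymbol z_1,\boldsymbol z_2,\ldots\in\{\pm1\}^d$ with all entries independent and $\E[\boldsymbol z_l|\boldsymbol\theta]=\boldsymbol\theta$. Set
\[
x_{i,t}=\max\{a_i-T+t,0\}\,\boldsymbol z_l/\sqrt d\qquad\text{for } i\in\mathcal C_l,\ 0\le t\le T,
\]
and set all other vectors to zero. These data are admissible, and all $y_i=0$. Let $M$ be the transcript and $\mathcal G=\sigma(M,U,\boldsymbol\theta)$. Let $\cE$ be the MSE at time $T$ under this prior, which we may assume to be finite.

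Fix a coordinate $k$, and write $\theta,z_l$ for the $k$-th entries. Let $H_l=\sum_{i\in\mathcal C_l}a_i$ and define
\[
f=\sum_lH_lz_l-n\sqrt d\,\hat{\bar x}_T(k),\qquad W=\sum_l(z_l-\theta),\qquad \hat W=\E[W|\mathcal G],\qquad \varepsilon_l=\E(\E[z_l|\mathcal G]-\theta)^2 .
\]
The average of $\E f^2$ over $k$ is $n^2\cE$. Differentiating the law of the signs gives $\E[fW|\theta]=(1-\theta^2)\frac{\partial}{\partial\theta}\E[f|\theta]$. Integration by parts then gives the fingerprinting identity $\E[fW]=2\E[\theta f]$; see \cite{BSU}.

By the rectangle property, the $z_l$ are independent given $\mathcal G$. Also $\E\Var(z_l|\mathcal G)=\frac23-\varepsilon_l$. It follows that $\E[f(W-\hat W)]=\sum_lH_l(\frac23-\varepsilon_l)$ and $\E\hat W^2=\sum_l\varepsilon_l$. Since $\E[\theta\hat W]=0$, we obtain
\begin{equation}\label{fp}
\sum_lH_l\big(\tfrac23-\varepsilon_l\big)=\E[f(2\theta-\hat W)]\le(\E f^2)^{1/2}\Big(\tfrac43+\sum_l\varepsilon_l\Big)^{1/2}.
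\end{equation}

By Pinsker's inequality and the conditional independence of the coordinates, the sum of $\varepsilon_l$ over $k$ is at most $2I(\boldsymbol z_l;M|\boldsymbol\theta,U)$, in nats. Conditioning also on the other $\boldsymbol z_{l'}$ can only increase this information, as they are conditionally independent of $\boldsymbol z_l$. After that conditioning, $M$ is determined by the $b_l$ bits counted in the lemma. So the average of $\varepsilon_l$ over $k$ is at most $(2\ln2)b_l/d\le\frac12\ln2$. Averaging \eqref{fp} over $k$ and applying the Cauchy--Schwarz inequality, we get
\[
0.32\sum_ia_i\le n\sqrt{\cE}\,\Big(1.39\big(1+\sum_lb_l/d\big)\Big)^{1/2}.
\]
This implies the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $k=\lfloor d/(8r)\rfloor\ge d/(16r)$. Run the last iteration $k$ times with independent copies of $U_T$, and average the outputs. The squared conditional bias is at most $k^2/(36n)$, so the new protocol has MSE at most $k^2/(36n)+\cE_\pi/k$ at time $T$. The proof of Lemma~\ref{ramp} uses the message lengths only through the $b_l$, so it applies to this protocol. Take singletons of height $k$, for which $b_l\le2kr\le d/4$. The MSE is then at least $k^2/(18n)$. Hence $\cE_\pi\ge k^3/(36n)$.
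\end{proof}

\subsection{Proof of Theorem \ref{exact}: Achievability}\label{apach}
\emph{Part (a).} Fix $\alpha\in[0,1]$, with $\alpha=1$ if $\Delta_c=\infty$. Let $\rho=\alpha/A$ and $\omega=1/(A-1)$. All $o(1)$ terms are uniform in the data and in $t$.

We use a standard gain-shape quantizer $\mathcal Q$. Round $\|v\|$ randomly and without bias to a neighboring multiple of $1/n$. We allow an unbounded range for now, and reserve $O(\log(nT))=o(d)$ bits for this number. The other $r-o(d)$ bits select, from a shared list of independent uniform unit vectors, the one closest to $v/\|v\|$. By symmetry, the selected vector has mean $\mu v/\|v\|$ for a constant $\mu$. For fixed $s\in(0,1)$, a cap $\{u:u_1\ge s\}$ has measure $(1-s^2)^{d/2+o(d)}$, so $\mu^2\to1-1/A$. Let $\mathcal Q(v)$ be the selected vector times the rounded norm, divided by $\mu$. Then
\[
\E\mathcal Q(v)=v,\qquad\E\|\mathcal Q(v)-v\|^2\le(\omega+o(1))\|v\|^2+o(1).
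\]

The protocol maintains public vectors $u_{i,t}$, with $u_{i,0}=y_i$, and outputs their clipped average. Client $i$ knows $e_{i,t}=u_{i,t}-x_{i,t}$. Bars denote averages over the clients, and $\eta=n^{-1/2}$. Iteration $t$ starts with the center $c_{1,t}=(1-\alpha)\bar u_{t-1}$. In turn, Client $i$ computes
\[
v_{i,t}=x_{i,t}-\alpha x_{i,t-1}-(\alpha-\rho)e_{i,t-1}
\]
and sends $\psi_{i,t}=\mathcal Q(v_{i,t}-c_{i,t})$, using fresh randomness. Everyone then updates
\[
u_{i,t}=\alpha u_{i,t-1}+c_{i,t}+\psi_{i,t},\qquad c_{i+1,t}=c_{i,t}+\eta\psi_{i,t}.
\]
For $\alpha=1$ and without the centers, this is the recursion of \cite{DASHA}.

We have $e_{i,t}=\rho e_{i,t-1}+z_{i,t}$, where the quantization errors $z_{i,t}$ are martingale differences in the order of transmission. Put $E_t=\frac1n\sum_i\E\|e_{i,t}\|^2$ and $W_t=\frac1n\sum_i\E\|v_{i,t}-c_{i,t}\|^2$. By orthogonality,
\begin{equation}\label{rec}
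n\,\E\|\bar e_t\|^2=E_t\le\rho^2E_{t-1}+(\omega+o(1))W_t+o(1).
\end{equation}
To bound $W_t$, we drop the index $t$ and use $2\langle v_i-c_i,c_i-\bar v\rangle\le\|v_i-\bar v\|^2-\|v_i-c_i\|^2$. This gives
\[
\E\|c_{i+1}-\bar v\|^2\le\E\|c_i-\bar v\|^2+\eta\,\E\|v_i-\bar v\|^2-(\eta-O(\eta^2))\,\E\|v_i-c_i\|^2+O(\eta^2).
\]
The starting point satisfies $\bar v_t-c_{1,t}=\bar x_t-\bar x_{t-1}-(1-\rho)\bar e_{t-1}$, which has mean square at most $1+E_{t-1}$. For a family of vectors, write $\operatorname{sp}(v)=\frac1n\sum_i\|v_i-\bar v\|^2$, and let $p_t=\operatorname{sp}(x_{\cdot,t}-\alpha x_{\cdot,t-1})$. Summing over $i$ and using $\E e_{i,t-1}=0$, we get
\[
(1-O(\eta))W_t\le p_t+(\alpha-\rho)^2E_{t-1}+O(\eta)(1+E_{t-1}).
\]
Since $\rho^2+\omega(\alpha-\rho)^2=\alpha^2/A$, inequality \eqref{rec} becomes
\begin{equation}\label{rec2}
E_t\le(\alpha^2/A+o(1))E_{t-1}+(\omega+o(1))p_t+o(1).
\end{equation}
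Expanding the square shows that
\[
p_t=\alpha\operatorname{sp}(x_{\cdot,t}-x_{\cdot,t-1})+(1-\alpha)\operatorname{sp}(x_{\cdot,t})-\alpha(1-\alpha)\operatorname{sp}(x_{\cdot,t-1}).
\]
For $t\ge1$ we have $\operatorname{sp}(x_{\cdot,t})\le\Delta_c^2/2$. Hence $\frac1T\sum_tp_t\le\alpha+(1-\alpha)^2\Delta_c^2/2+o(1)$. Summing \eqref{rec2} over $t$ bounds $\frac1T\sum_tE_t$ by the fraction in \eqref{law} plus $o(1)$.

It remains to limit the transmitted norms, which we do at $(nT)^3$. Since $\sum_tW_t=O(T)$, Markov's inequality shows that this limit is ever exceeded with probability $O((nT)^{-5})$. By clipping, this event adds $o(1/n)$ to the MSE.

\emph{Part (b).} Fix $q>1/(A-2)$, and choose $P$ with $1+2q<P<Aq$. For each $(i,t)$, let $U$ contain an independent Poisson process in $\mathbb{R}^d$ with $d$ expected points per ball of radius $\sqrt q$. Give the points independent uniform $r$-bit labels. Client $i$ picks a uniformly random point $u_{i,t}$ of the process within distance $\sqrt q$ of $x_{i,t}$, and sends its label. With probability $e^{-d}$ there is no such point. We count this as a failure and draw $u_{i,t}$ uniformly from the ball. The errors $u_{i,t}-x_{i,t}$ are then independent and uniform on the ball.

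The server starts from $u_{i,0}=y_i$. It looks for a unique point with the received label within distance $\sqrt P$ of its previous estimate. By concentration of inner products, $\|u_{i,t}-u_{i,t-1}\|^2\le P$ except with probability $e^{-\Omega(d)}$. The expected number of wrong candidates around $u_{i,t-1}$ is at most $d(P/q)^{d/2}2^{-r}=e^{-\Omega(d)}$. So all $nT$ points are decoded except with probability $e^{-\Omega(d)}$, and their clipped average has MSE at most $(q+o(1))/n$. \hfill$\square$

\subsection{Proof of Theorem \ref{exact}: Converse}\label{apconv}
For positive definite matrices $K$ and $C$, let
\[
G_K(C)\triangleq\ln\det(K+C)-\ln\det C .
\]
This function also governs source coding with errors uncorrelated with the source \cite{DOG}. Its gradient is $(K+C)^{-1}-C^{-1}$. It is convex in $C$, because its second derivative in a symmetric direction $H$ is $\tr[(C^{-1}H)^2]-\tr[((K+C)^{-1}H)^2]\ge0$.

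The next lemma shows that, with many clients, every protocol obeys the rate bound of an unbiased one. Its stateless part uses the conditional independence technique of \cite{Oohama,WCW}.

\begin{lemma}\label{mat}
Fix positive integers $N,w$ and let $N'=N+2w$. Fix an $N\times N$ matrix $K\succ0$ with
\[
K_{tt}<\min\{\Delta_c^2/2,\,w^2\},\qquad K_{tt}+K_{t+1,t+1}-2K_{t,t+1}<1
\]
for all valid $t$. Suppose that a sequence of general protocols, in the limit of Theorem~\ref{exact}, has $n\bar\cE_\pi\le q_1$. Then there is $C\succ0$ with
\[
\tr C\le N'q_1,\qquad G_K(C)\le N'\ln A .
\]
If the protocols are stateless and $0\prec sI\prec K$, there is also a diagonal matrix $Q$ with $0\prec Q\preceq C$ and
\begin{equation}\label{slrate}
G_{K-sI}(C+sI)+G_{sI}(Q)\le N'\ln A .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The prior.} Let $\Theta,Z_1,\dots,Z_n$ be independent $N\times d$ matrices with independent columns. The columns of $\Theta$ have law $\mathcal N(0,\varepsilon I)$ and those of $Z_i$ have law $\mathcal N(0,K)$. Put $X_i=\Theta+Z_i$. In a block of $N'$ iterations, the vector of Client $i$ moves linearly from $0$ to the first row of $X_i/\sqrt d$ in $w$ steps. It then runs through the $N$ rows, and returns linearly to $0$ in $w$ steps. Use $\lfloor T/N'\rfloor$ independent blocks, followed by zeros.

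For a small fixed $\varepsilon>0$, chi-square concentration shows that the data are admissible except with probability $n^2Te^{-\Omega(d)}$. After clipping, inadmissible data add $o(1/n)$ to each MSE, by the Cauchy--Schwarz inequality. So some block has total MSE at most $(N'q_1+o(1))/n$. Fix that block and absorb the data of the other blocks into $U$. Let $M$ be the messages of the block, and let $V=(\Theta,U)$. By the rectangle property, the $Z_i$ are independent given $(M,V)$. As in Appendix~\ref{apramp}, $I(Z_i;M|V)\le N'r\ln2$.

\emph{The rate.} For random $N\times d$ matrices, write $[X,X']=\frac1d\E[XX'^{\mathsf T}]$ and $[X]=[X,X]$. Let $\hat Z_i=\E[Z_i|M,V]$ and $D=\frac1n\sum_i[Z_i-\hat Z_i]$. All second-moment matrices below are bounded, so we pass to a subsequence on which they converge. The Gaussian bound on entropy and the concavity of $\ln\det$ give
\begin{equation}\label{ent}
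\ln\det K-\ln\det D\le\frac2{nd}\sum_iI(Z_i;M|V)\le N'\ln A+o(1).
\end{equation}
In particular, $D\succ0$ in the limit.

\emph{The error.} Let $\hat X$ collect the $N$ middle outputs of the block, multiplied by $\sqrt d$. Put $f=\sqrt n(\bar X-\hat X)$, so that $\tr[f]\le N'q_1+o(1)$. Let $\tilde Z=\sqrt n\,\E[\bar Z|M,V]$ and $Z^\perp=\sqrt n\bar Z-\tilde Z$. Conditional independence gives $[Z^\perp]=D$, and hence $[\tilde Z]=K-D$. The matrix $f'=f-Z^\perp$ is a function of $(M,V)$. Therefore
\[
[f]=D+[f'],\qquad [f,\sqrt n\bar Z]=D+[f',\tilde Z].
\]
On the other hand, $f$ is a function of $(X_1,\dots,X_n,U)$. The conditional mean of $\sqrt n\bar Z$ given these variables is $\sqrt nK(K+n\varepsilon I)^{-1}\bar X$, whose second-moment matrix is $O(1/n)$. Thus $[f,\sqrt n\bar Z]\to0$. In the limit, the joint second-moment matrix of $(f',\tilde Z)$ is
\[
\begin{pmatrix}[f]-D&-D\\-D&K-D\end{pmatrix}\succeq0 .
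\]
Since $D\succ0$, this forces $K-D\succ0$. Taking the Schur complement gives
\[
[f]\succeq D+D(K-D)^{-1}D=(D^{-1}-K^{-1})^{-1}\triangleq C .
\]
So $\tr C\le N'q_1$. Also $G_K(C)=\ln\det K-\ln\det D\le N'\ln A$ by \eqref{ent}.

\emph{Stateless protocols.} Write $Z_i=Y_i+Y_i'$ with independent Gaussian terms of column covariances $K-sI$ and $sI$. Let
\[
D_Y=\frac1n\sum_i\big[Y_i-\E[Y_i|M,V]\big],\qquad\Gamma=\frac1n\sum_i\big[Z_i-\E[Z_i|M,V,Y_i]\big].
\]
Given $(V,Y_i)$, the rows of $Z_i$ are independent of each other and of the other clients. Each message of Client $i$ depends on only one row. So the rows stay independent given $M$, and $\Gamma$ is diagonal.

Since $Y_i-Z_i-(M,V)$ is a Markov chain, the averaged second moments of $(Y_i,Z_i,\hat Z_i)$ depend only on $K$, $s$ and $D$. In the limit they equal those of the model in which $Z_i$ is observed in independent Gaussian noise of covariance $C$. In that model, the best estimators of $Y_i$ from $\hat Z_i$, and of $Z_i$ from $(\hat Z_i,Y_i)$, are linear. Conditional expectations do at least as well as these linear maps, so in the limit
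\[
D_Y\preceq\big((K-sI)^{-1}+(C+sI)^{-1}\big)^{-1},\qquad\Gamma\preceq(s^{-1}I+C^{-1})^{-1}.
\]
Now split $I(Z_i;M|V)=I(Y_i;M|V)+I(Z_i;M|V,Y_i)$ and bound each term as in \eqref{ent}. This gives
\[
G_{K-sI}(C+sI)+\ln\det(sI)-\ln\det\Gamma\le N'\ln A .
\]
Hence $\Gamma\succ0$. The diagonal matrix $Q=(\Gamma^{-1}-s^{-1}I)^{-1}$ satisfies $0\prec Q\preceq C$ and \eqref{slrate}.
\end{proof}

It remains to choose $K$. For $0\le a<1$, let $L_a$ be the symmetric circulant matrix with $z^{\mathsf T}L_az=\sum_{t\in\mathbb Z/N}(z_{t+1}-az_t)^2$. Its diagonal is $1+a^2$, and $0\prec L_a\prec4I$. As $N\to\infty$, we have $\det L_a=(1-a^N)^2\to1$. The diagonal and the adjacent entries of $L_a^{-1}$ tend to $1/(1-a^2)$ and $a/(1-a^2)$.

Let $q^*$ be the claimed limit. If the converse fails, there are numbers $q_1<q<q^*$ and a subsequence of protocols with $n\bar\cE_\pi\le q_1$. In both parts below, $w$ is a large constant that does not depend on $N$.

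\emph{Part (a).} Removing constraints can only increase the error, and \eqref{law} tends to its value at $\alpha=1$ as $\Delta_c\to\infty$. So we may assume that $\sigma^2\triangleq\Delta_c^2/2<\infty$. Let $\kappa=(A-1)q^*$, and let $\alpha$ attain the minimum in \eqref{law}. The function
\[
a\mapsto a+(1-a)^2\sigma^2-\kappa(1-a^2/A)
\]
is nonnegative on $[0,1]$ and vanishes at $\alpha$. Its derivative at $1$ is positive, so $\alpha<1$. Its derivative at $\alpha$ is nonnegative, and is zero unless $\alpha=0$. Solving these conditions gives
\begin{equation}\label{kkt}
\kappa\,\frac{1+\alpha^2/A}{1-\alpha^2}=\sigma^2,\qquad 2\kappa\,\frac{1-\alpha/A}{1+\alpha}\le1 .
\end{equation}
Set $\rho=\alpha/A$ and $P=qA(1-\rho^2)$, and let
\[
C^*=(P/A)L_\rho^{-1},\qquad K=PL_\alpha^{-1}-C^* .
\]
Then
\[
(C^*)^{-1}-(K+C^*)^{-1}=(AL_\rho-L_\alpha)/P=\lambda I,\qquad\lambda=(A-1)(1-\alpha^2/A)/P>0,
\]
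so $K\succ0$. As $N\to\infty$, the variances of $K$ tend to $P/(1-\alpha^2)-q$. The variances of its increments tend to $2P/(1+\alpha)-2q(1-\rho)$. These limits equal $q/q^*<1$ times the two left sides in \eqref{kkt}. Hence Lemma~\ref{mat} applies for large $N$. Since $G_K(C^*)=N\ln A+o(1)$ and $\tr C^*=Nq+o(N)$, convexity gives
\[
N'\ln A\ge G_K(C^*)+\lambda\tr(C^*-C)\ge N\ln A+\lambda N(q-q_1)-o(N).
\]
This is false for large $N$.

\emph{Part (b).} Let $P=Aq$ and $s=P/4-q>0$. Since $P-2q<1$, we can fix $\alpha<1$ with $2P/(1+\alpha)-2q<1$. Take $K=PL_\alpha^{-1}-qI$. Then $K\succ sI$, and Lemma~\ref{mat} applies for large $N$.

The left side of \eqref{slrate} is convex in $(C,Q)$. At $C=Q=qI$ it equals $N\ln A+o(1)$, and its gradients there are $(L_\alpha-4I)/P$ in $C$ and $(4-A)I/P$ in $Q$. Because $C\succeq Q$ and $Q$ is diagonal,
\[
\tr\big(L_\alpha(C-qI)\big)\ge(1+\alpha^2)\tr(Q-qI).
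\]
Therefore
\[
N'\ln A\ge N\ln A+o(1)+\frac4P\tr(qI-C)+\frac{A-5-\alpha^2}{P}\tr(qI-Q).
\]
Both traces are at least $Nq-N'q_1$, and $A-5-\alpha^2\ge0$ because $A\ge6$. The right side thus exceeds $N\ln A$ by a positive multiple of $N$, which is again false for large $N$. \hfill$\square$

\end{document}
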